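\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\begin{frontmatter}
\title{What Noisy Links Reveal in Distributed Resource Allocation Based on Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines what an eavesdropper learns from the stochastic approximation (SA) algorithm of Yi, Lei and Hong for resource allocation (RA) over random networks. Let $\alpha_k$ be the step-size and $\sigma_k^2$ the variance of the link noise, which may grow with time. Suppose that the agents' net demand functions in two problems first differ in their $q$th derivatives at the optimal price. We prove that the laws of the two infinite transcripts are mutually singular if $\sum_k\alpha_k^q\sigma_k^{2q-2}$ diverges, and equivalent if it converges. For $q=1,2$ these are the two Robbins--Monro series. Hence the usual step-sizes reveal exactly the price, the net trades and the slopes of the demand functions. Adding noise never hides the slopes, and it exposes higher derivatives. The criterion is proved for affine local constraints, and its Robbins--Monro case is extended to the polyhedral constraints of demand response management.
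\end{abstract}
\end{frontmatter}

\section{Introduction}

In distributed resource allocation (RA), agents divide a common resource at minimum total cost by talking to their neighbors. One motive for this design is that costs, capacities and endowments stay with their owners. Yi, Lei and Hong \cite{ylh} gave a stochastic approximation (SA) algorithm that finds the exact optimum over random networks with noisy links. Only two auxiliary variables are transmitted, and it is remarked in \cite{ylh} that the link noise may be added on purpose, for privacy. It is then natural to ask which features of the private data this noise protects.

Message perturbation has mostly been studied through differential privacy. The algorithms in \cite{huang} and, for RA, in \cite{ding} pay for privacy with a residual error. It was shown in \cite{nozari} that vanishing message noise cannot make a stable algorithm private, because problems with different optimizers can be told apart. In \cite{wang}, exact convergence was combined with differential privacy by using weakening couplings and persistent or growing noise, for adjacent costs whose gradients coincide near the optimum. Sufficient conditions for privacy from inherent channel noise were recently given for cooperative control in \cite{ma}. On the side of the observer, quadratic utilities were reconstructed from gradient iterates in \cite{farokhi}, and the slope of a regression function was estimated from a fully observed Robbins--Monro scheme in \cite{lai}.

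These results leave open what happens for problems that have the same optimum but differ arbitrarily close to it, when the allocations are unobserved and every message is noisy. To our knowledge, no necessary and sufficient condition for protection is known in this setting.

The paper makes three contributions. (i) For affine local constraints, we show that the $q$th derivatives of the net demand functions at the optimal price are revealed if and only if
\begin{equation}\label{series}
\Gamma_q:=\sum_{k}\alpha_k^{q}\sigma_k^{2q-2}=\infty .
\end{equation}
Gaussian and Laplace noises are both covered. (ii) It follows that noise injection backfires. The series $\Gamma_1$ does not involve the noise, and $\Gamma_q$ increases with it for $q\ge2$. The reason is that the eavesdropper can recover part of the noise from the transcript and use it as a probing signal. (iii) For polyhedral constraints, constant noise variance and square-summable step-sizes, we identify the revealed data as the price, the net trades and one matrix per agent.

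Several tools are borrowed. The form of the criterion goes back to Kakutani's theorem on product measures \cite{kakutani}. Driving two agents by the same messages is the usual sensitivity argument \cite{huang}, and Lyapunov functions with cross terms are standard for primal-dual dynamics \cite{qu}. Our probe is a parity relation in the sense of fault detection \cite{chow}, and correlation with Hermite polynomials comes from Wiener kernel identification \cite{lee}.

Section 2 gives the model, and Section 3 proves criterion \eqref{series}. Section 4 treats capacity constraints and gives examples. Section 5 concludes.

\section{Problem Formulation and Eavesdropper Model}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $D(\cdot\|\cdot)$ for relative entropy. $P_\Omega$ is the projection on a closed convex set $\Omega$, and $N_\Omega(x)$ is its normal cone. An $n\times n$ matrix acts on $\R^{nm}$ through its Kronecker product with $I_m$, and $\Pi=I_n-\mathbf 1\mathbf 1^T/n$. Capital letters such as $X,\Lambda,Z$ stack the agents' variables. Positive constants $c,C$ may change from line to line and depend on the problems and on $p$, but never on time.

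\subsection{Problem Formulation}

Agents $i=1,\dots,n$, with $n\ge2$, solve
\begin{equation}\label{problem}
\min_{x_i\in\Omega_i\subset\R^m}\ \sum_i f_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i .
\end{equation}

\begin{assum}\label{a1}
Each $f_i$ is $C^\infty$ with $c_1I\le\nabla^2f_i\le c_2I$ for some $c_2\ge c_1>0$. Each $\Omega_i$ is a polyhedron, and \eqref{problem} is feasible.
\end{assum}

Then \eqref{problem} has a unique solution $X^*$, and there is a price $\lambda^*$ with $\lambda^*-\nabla f_i(x_i^*)\in N_{\Omega_i}(x_i^*)$ for all $i$. Let $V_i$ be the largest subspace in the tangent cone of $\Omega_i$ at $x_i^*$, and let $P_i$ be the orthogonal projector on $V_i$. We impose the usual nondegeneracy condition, whose first part makes $\lambda^*$ unique.

\begin{assum}\label{a2}
$V_1+\dots+V_n=\R^m$, and $\lambda^*-\nabla f_i(x_i^*)$ lies in the relative interior of $N_{\Omega_i}(x_i^*)$ for every $i$.
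\end{assum}

The problem is called \emph{affine} if all $\Omega_i$ are affine subspaces, for example $\Omega_i=\R^m$. The second part of Assumption \ref{a2} is then automatic.

The \emph{net demand function} of agent $i$ is
$$u_i(\lambda)=\arg\min_{x\in\Omega_i}\{f_i(x)-\lambda^Tx\}-d_i ,$$
and $u_i(\lambda^*)=x_i^*-d_i$ is its \emph{net trade}. Define $G_i:V_i\to V_i$ by $G_i(y)=P_i(\nabla f_i(x_i^*+y)-\lambda^*)$, so that $G_i(0)=0$. By Assumption \ref{a2}, for $\lambda$ near $\lambda^*$,
\begin{equation}\label{demand}
u_i(\lambda)=x_i^*-d_i+G_i^{-1}\big(P_i(\lambda-\lambda^*)\big).
\end{equation}
In particular, the slope of $u_i$ at $\lambda^*$ is the pseudo-inverse
$$H_i=(P_i\nabla^2f_i(x_i^*)P_i)^\dagger ,$$
whose range is $V_i$.

\subsection{The Algorithm and Its Transcript}

Let $a_{ij}(k)=1$ if agent $i$ hears agent $j\ne i$ at time $k$, and $a_{ij}(k)=0$ otherwise. On an active link, agent $i$ receives
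$$\hat\lambda_{ij}(k)=\lambda_j(k)+\zeta_{ij}(k),\qquad \hat z_{ij}(k)=z_j(k)+\epsilon_{ij}(k).$$
With all right-hand sides taken at time $k$, the algorithm of \cite{ylh} is
\begin{equation}\label{alg}
\begin{aligned}
x_i(k+1)&=P_{\Omega_i}\big(x_i+\alpha_k(\lambda_i-\nabla f_i(x_i)-\nu_i)\big),\\
\lambda_i(k+1)&=\lambda_i+\alpha_k(d_i+\delta_i-x_i)\\
&\quad-\alpha_k\textstyle\sum_ja_{ij}(\lambda_i-\hat\lambda_{ij}+z_i-\hat z_{ij}),\\
z_i(k+1)&=z_i+\alpha_k\textstyle\sum_ja_{ij}(\lambda_i-\hat\lambda_{ij}).
\end{aligned}
\end{equation}
Let $L(k)$ be the Laplacian of $[a_{ij}(k)]$, and let $g_i(k)=\sum_ja_{ij}(k)$. Their means are written with a bar.

\begin{assum}\label{a3}
The directed graphs are i.i.d., and $\bar L$ is the Laplacian of a connected undirected weighted graph.
\end{assum}

\begin{assum}\label{a4}
The graphs, the observation noises and the link noises are mutually independent. The pairs $(\nu(k),\delta(k))$ are i.i.d.\ and centered, with all moments finite; they may vanish. The coordinates of all $\zeta_{ij}(k)/\sigma_k$ and $\epsilon_{ij}(k)/\sigma_k$ are independent copies of a variable $\chi$ with mean zero, variance one, all moments finite, and $D(\chi\|\chi+x)\le Cx^2$ for $x\in\R$.
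\end{assum}

\begin{assum}\label{a5}
The positive sequences $\alpha_k,\sigma_k$ satisfy $\inf_k\sigma_k>0$ and $\rho_k:=\sigma_k\sqrt{\alpha_k}\to0$. Both $\alpha_{k+1}/\alpha_k$ and $\sigma_{k+1}/\sigma_k$ are $1+o(\alpha_k)$.
\end{assum}

Assumptions \ref{a1}--\ref{a5} hold throughout. Gaussian and Laplace variables qualify as $\chi$. Since $1/\alpha_{k+1}-1/\alpha_k\to0$, we have $\Gamma_1=\infty$. Since $\Gamma_q=\sum_k\alpha_k\rho_k^{2q-2}$, divergence of $\Gamma_q$ implies divergence of all earlier series.

An \emph{instance} $\theta$ consists of the data $(f_i,\Omega_i,d_i)_i$ and deterministic initial states with $x_i(0)\in\Omega_i$. The laws of the graphs and noises are the same for all instances. The \emph{transcript} is the sequence of graphs together with all values received on active links, and $\PP_\theta$ is its law. Objects of a second instance $\tilde\theta$ carry a tilde.

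Two instances \emph{agree to order $q\ge0$} if $\lambda^*=\tilde\lambda^*$ and, for every $i$, the derivatives of $u_i$ and $\tilde u_i$ of orders $0,\dots,q$ coincide at $\lambda^*$. For $q\ge1$, by \eqref{demand}, this means that the price, the net trades, the spaces $V_i$ and the Taylor polynomials of degree $q$ of the $G_i$ are the same.

\begin{rem}
If $\PP_\theta\perp\PP_{\tilde\theta}$, the eavesdropper tells the two instances apart without error, and no $(\varepsilon,\delta)$-privacy inequality with $\delta<1$ holds for this pair. If the laws are equivalent, written $\PP_\theta\sim\PP_{\tilde\theta}$, then for every $\delta>0$ the pair satisfies the inequality with some finite $\varepsilon$.
\end{rem}

\section{Leakage Analysis}

The analysis has the following plan. Lemmas \ref{contract} and \ref{stable} show that the state fluctuates at scale $\rho_k$. Lemmas \ref{like} and \ref{hidden} bound the information in the transcript from above. Lemma \ref{zero} recovers the price and the trades. Lemma \ref{probe} extracts a probing signal from the transcript, and Lemma \ref{response} computes the response to it. Theorem \ref{main} then gives the dichotomy. Except in Lemma \ref{like}, all instances in this section are affine.

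Let $Z^*\in range\{\bar L\}$ solve $(\bar LZ^*)_i=d_i-x_i^*$. Set $s=(Y,M,W)$, where
$$Y=X-X^*,\quad M=\Lambda-\mathbf 1\otimes\lambda^*,\quad W=\Pi Z-Z^*$$
have blocks $y_i,\mu_i,w_i$. Let $P$ and $G$ act blockwise as $P_i$ and $G_i$. Put $\zeta_i=\sum_ja_{ij}\zeta_{ij}$ and $\epsilon_i=\sum_ja_{ij}\epsilon_{ij}$. Since $L(k)\mathbf 1=0$, \eqref{alg} gives
\begin{equation}\label{compact}
s(k+1)=s+\alpha_k\big(B(k)s-(G(Y),0,0)+\omega(k)\big),
\end{equation}
where
$$
\begin{aligned}
B(k)s&=\big(PM,\ -Y-L(k)(M+W),\ \Pi L(k)M\big),\\
\omega(k)&=\big(-P\nu,\ (\bar L-L(k))Z^*+\delta+\zeta+\epsilon,\ -\Pi\zeta\big).
\end{aligned}
$$
Let $\mathcal F_k$ be generated by all randomness before time $k$. Then $(B(k),\omega(k))$ is independent of $\mathcal F_k$, $E\omega(k)=0$ and $\|\omega(k)\|_p\le C\sigma_k$. The linearized mean drift is $Fs=\bar Bs-(G'(0)Y,0,0)$. Finally, let $t_k=\sum_{l<k}\alpha_l$.

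\subsection{Stability}

\begin{lem}\label{contract}
Let $P$ be an orthogonal projector and $K$ a symmetric positive semidefinite matrix with $ker\{P\}\cap ker\{K\}=\{0\}$. On the space of $e=(y,\mu,w)$ with $y\in range\{P\}$ and $w\in range\{K\}$, there is an inner product such that
$$\big\langle e,(P\mu-Qy,\,-y-K(\mu+w),\,K\mu)\big\rangle_*\le-c|e|^2$$
for every symmetric $Q$ on $range\{P\}$ with spectrum in $[c_1,c_2]$. If $K$ is nonsingular, $|e|_*^2$ can be taken as $|y|^2$ plus a quadratic form in $(\mu,w)$.
\end{lem}

{\bf Proof}: Along the displayed vector field, the derivative of $|e|^2/2$ is $-y^TQy-\mu^TK\mu$. The derivative of $\mu^T(w-y)$ is
$$
\begin{aligned}
&-w^TKw-|P\mu|^2+|y|^2+\mu^TK\mu-w^T(y+K\mu-Ky)\\
&\qquad+y^TK\mu+(P\mu)^TQy\\
&\quad\le-\tfrac12\big(w^TKw+|P\mu|^2\big)+C\big(|y|^2+\mu^TK\mu\big),
\end{aligned}
$$
by Young's inequality and $w^TKw\ge c|w|^2$. Also $|P\mu|^2+\mu^TK\mu\ge c|\mu|^2$. Hence $|e|_*^2=|e|^2+2\eta\mu^T(w-y)$ works for small $\eta>0$. For nonsingular $K$ the term $|P\mu|^2$ is not needed, and the cross term $2\eta\mu^Tw$ suffices.
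\hfill$\blacksquare$

\begin{lem}\label{stable}
For every finite $p$, the following hold.

(i) $\|s(k)\|_p\le C\rho_k$.

(ii) If $\theta,\tilde\theta$ agree to order $q-1\ge0$ and are run with the same graphs and noises, then $\|\tilde s(k)-s(k)\|_p\le C\rho_k^q$.

(iii) If $l$ is large and $s'$ solves \eqref{compact} from $s'(l)=0$, then $\|s(k)-s'(k)\|_p\le Ce^{-c(t_k-t_l)}\rho_k$ for $k\ge l$.
\end{lem}

{\bf Proof}: Any increment of $G$ has the form $G(Y+y)-G(Y)=Qy$ with $Q$ as in Lemma \ref{contract}. Take $K=\bar L$ there, which Assumptions \ref{a2} and \ref{a3} allow. Then Lemma \ref{moment} in the Appendix applies to $s$ and to differences of solutions.

For (i), apply it with $r=0$. Part (ii) follows from (i) when $q=1$. When $q\ge2$, the two recursions share $B(k)$ and $\omega(k)$. Their difference has no additive noise, and its forcing term has size $|(\tilde G-G)(\tilde Y)|\le C|\tilde Y|^q$. In (iii) there is neither noise nor forcing, so \eqref{onestep} gives the bound $Ce^{-c(t_k-t_l)}\rho_l$. Finally $\rho_l\le\rho_ke^{o(1)(t_k-t_l)}$ as $l\to\infty$.
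\hfill$\blacksquare$

\subsection{Hidden derivatives}

Recursion \eqref{alg} expresses each agent's state as a function of the graphs, its observation noises and the values it has received. We may therefore feed the agents of two instances the \emph{same received values}, graphs and observation noises. This differs from the coupling in Lemma \ref{stable}(ii). For the states so obtained, put
$$\mathcal E(k)=\sigma_k^{-2}\big(|\Lambda(k)-\tilde\Lambda(k)|^2+|Z(k)-\tilde Z(k)|^2\big).$$

\begin{lem}\label{like}
Let the received values be generated by $\theta$. Then $D(\PP_\theta\|\PP_{\tilde\theta})\le C\sum_kE\mathcal E(k)$. If only $\sum_k\mathcal E(k)<\infty$ a.s., then still $\PP_\theta\ll\PP_{\tilde\theta}$.
\end{lem}

{\bf Proof}: Condition on all graphs and observation noises, whose law does not depend on the instance. Given the earlier messages, the messages at time $k$ are the senders' states plus independent link noises. By Assumption \ref{a4}, the relative entropy between their two conditional laws is at most $C\mathcal E(k)$. The chain rule and data processing give the first claim.

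For the second, let $k_A$ be the first $k$ with $\sum_{l\le k}\mathcal E(l)>A$. Since $\mathcal E(k)$ is determined by the messages before time $k$, the two laws of the messages before time $k_A$ have relative entropy at most $CA$. Thus a null event for $\tilde\theta$ is null for $\theta$ on $\{k_A=\infty\}$. Let $A\to\infty$.
\hfill$\blacksquare$

\begin{lem}\label{hidden}
If $q\ge2$ and $\theta,\tilde\theta$ agree to order $q-1$, then $D(\PP_\theta\|\PP_{\tilde\theta})\le C\Gamma_q$.
\end{lem}

{\bf Proof}: Feed both versions of agent $i$ the values generated by $\theta$. Let $e=(\tilde y_i-y_i,\tilde\lambda_i-\lambda_i,\tilde z_i-z_i)$, with components $e_y,e_\mu,e_w$. The received values, the observation noises and the net trades cancel, which leaves
\begin{equation}\label{shadow}
\begin{aligned}
e_y(k+1)&=e_y+\alpha_k\big(P_ie_\mu-Q(k)e_y+r(k)\big),\\
e_\mu(k+1)&=e_\mu-\alpha_k\big(e_y+g_i(k)(e_\mu+e_w)\big),\\
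e_w(k+1)&=e_w+\alpha_kg_i(k)e_\mu .
\end{aligned}
\end{equation}
Here $Q(k)e_y=\tilde G_i(y_i+e_y)-\tilde G_i(y_i)$ and $r=(G_i-\tilde G_i)(y_i)$. Lemma \ref{stable}(i) gives $\|r(k)\|_2\le C\rho_k^q$. By Lemma \ref{contract} with $K=\bar g_iI_m$ and Lemma \ref{moment}, $\|e(k)\|_2\le C\rho_k^q$. Since $\Gamma_q=\sum_k\rho_k^{2q}/\sigma_k^2$, Lemma \ref{like} finishes the proof.
\hfill$\blacksquare$

\subsection{Revealed derivatives}

Divide time into blocks $I_b=\{k:b\le t_k<b+1\}$. Let $k_b=\min I_b$ and $\tau_k=t_k-b$ for $k\in I_b$. On $I_b$, the numbers $\alpha_k$ and $\rho_k$ are $1+o(1)$ times $\alpha:=\alpha_{k_b}$ and $\rho:=\rho_{k_b}$.

In this subsection, time sums run over $I_b$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $b\to\infty$, in every $L^p$ with $p<\infty$ and uniformly over the time index in $I_b$. For martingale differences $\Delta(l)$ and $p\ge2$, Burkholder's inequality gives
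\begin{equation}\label{burk}
\Big\|\sum_{l<k}\alpha_l\Delta(l)\Big\|_p\le C\sqrt\alpha\,\max_l\|\Delta(l)\|_p .
\end{equation}

\begin{lem}\label{zero}
If $\theta,\tilde\theta$ do not agree to order $0$, then $\PP_\theta\perp\PP_{\tilde\theta}$.
\end{lem}

{\bf Proof}: For each $j$, fix $i$ with $\bar a_{ij}>0$. Average $\hat\lambda_{ij}$ and $\hat z_{ij}$ over $I_b$ with weights $\alpha_ka_{ij}(k)$, whose sum tends to $\bar a_{ij}$. By Lemma \ref{stable}(i) and \eqref{burk}, the first average tends to $\lambda^*$ in probability. The mean $\bar z(k)$ of the $z_j(k)$ moves by $O(\rho)$ on $I_b$, so the second average minus $\bar z(k_b)$ tends to $z_j^*$. Applying $\bar L$ to the vector of second averages removes $\bar z(k_b)$ and gives the limit $(d_i-x_i^*)_i$. Hence some statistic has different limits in probability under the two laws.
\hfill$\blacksquare$

For the rest of this subsection, let $\theta,\tilde\theta$ agree to order $q-1$ but not to order $q$, where $q\ge1$. Run them with the same graphs and noises. Choose an agent $i$ and a unit vector $h$ as follows.

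\emph{Case A: $P\ne\tilde P$.} Then $q=1$, and we take $P_ih\ne\tilde P_ih$.

\emph{Case B: $P=\tilde P$.} Then $(\tilde G-G)(Y)=T(Y)+O(|Y|^{q+1})$ for a nonzero homogeneous polynomial $T$ of degree $q$ that acts blockwise. We take $h\in V_i$ with $T_i(h)\ne0$.

Fix $j$ with $\bar a:=\bar a_{ij}>0$. Let $\varphi(\tau)=\tau(1-\tau)$ and $\kappa=\big(\bar a\int_0^1(\varphi'^2+\bar g_j^2\varphi^2)\big)^{1/2}$. The \emph{probe} is
$$\xi=\frac{h^T}{\kappa\rho}\sum_k\alpha_ka_{ij}(k)\big(\varphi'(\tau_k)\epsilon_{ij}(k)+\bar g_j\varphi(\tau_k)\zeta_{ij}(k)\big).$$
It is centered and independent of $\mathcal F_{k_b}$, and its variance tends to one. It is built from noise that enters agent $i$. The eavesdropper can nevertheless compute it, because the update of $z_j$ contains no private data.

\begin{lem}\label{probe}
There is a function of the transcript on $I_b$ whose values $\xi_\theta,\xi_{\tilde\theta}$ in the two runs satisfy
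$$\xi_\theta=\xi+o(1),\qquad\xi_{\tilde\theta}-\xi_\theta=o(\rho^{q-1}).$$
\end{lem}

{\bf Proof}: Let $\varphi_0$ be the average of $\varphi'(\tau_k)$ with weights $\alpha_ka_{ij}(k)$, or zero if the link is never active. Then $|\varphi_0|\le1$, and $\varphi_0=o(1)$ because $\int_0^1\varphi'=0$. Put
$$\pi_k=\alpha_ka_{ij}(k)(\varphi'(\tau_k)-\varphi_0),\quad\pi_k'=\alpha_ka_{ij}(k)\bar g_j\varphi(\tau_k).$$
Then $\sum_k\pi_k=0$, and $\sum_{k>l}\pi_k=-\bar a\varphi(\tau_l)+o(1)$ by \eqref{burk}. The sum
$$J(k)=\sum_{l<k}\alpha_l\sum_{j'}a_{jj'}(l)(\hat\lambda_{jj'}(l)-\lambda^*)$$
is a function of the transcript. The last line of \eqref{alg} gives
$$z_j(k)+J(k)=z_j(k_b)+\sum_{l<k}\alpha_lg_j(l)\mu_j(l).$$
Define
$$\xi_\theta=\frac{h^T}{\kappa\rho}\sum_k\big[\pi_k(\hat z_{ij}(k)+J(k))+\pi_k'(\hat\lambda_{ij}(k)-\lambda^*)\big].$$
The term $z_j(k_b)$ drops out, and we obtain
\begin{equation}\label{xi}
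\xi_\theta=\frac{h^T}{\kappa\rho}\Big(\sum_k\big[\pi_k\epsilon_{ij}(k)+\pi_k'\zeta_{ij}(k)\big]+R(\mu_j)\Big),
\end{equation}
where $R(\mu)=\sum_l\big[\pi_l'+\alpha_lg_j(l)\sum_{k>l}\pi_k\big]\mu(l)$. The coefficient of $\mu(l)$ equals
$$\alpha_l\varphi(\tau_l)\big(\bar g_ja_{ij}(l)-\bar ag_j(l)\big)+\alpha_l\,o(1).$$
Its first term is centered and independent of $\mathcal F_l$. So \eqref{burk} and H\"older's inequality give, for every adapted $\mu$,
\begin{equation}\label{R}
\|R(\mu)\|_p\le o(1)\max_l\|\mu(l)\|_{2p}.
\end{equation}
The noise part of \eqref{xi} is $\xi+o(1)$ and is the same in both runs. It remains to apply \eqref{R} and Lemma \ref{stable} to $\mu_j$ and to $\tilde\mu_j-\mu_j$.
\hfill$\blacksquare$

Let $\He_q$ be the monic Hermite polynomial of degree $q$ for the standard normal law.

\begin{lem}\label{response}
There is a smooth function $v=(v_y,v_\mu,v_w)$ on $[0,1]$ with $v_\mu\not\equiv0$ such that
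$$E\big[\He_q(\xi)(\tilde s(k)-s(k))\big]=\rho^q\big(v(\tau_k)+o(1)\big).$$
\end{lem}

{\bf Proof}: \emph{Step 1: the linear response.} Define $s^0$ by $s^0(k_b)=\tilde s(k_b)$ and
$$s^0(k+1)=s^0(k)+\alpha_k\big(\tilde Fs^0(k)+\tilde\omega(k)\big).$$
In the summed form of \eqref{compact}, the nonlinear remainder is $O(\rho^2)$. By \eqref{burk}, replacing $\tilde B(l)$ by its mean costs $O(\sqrt\alpha\rho)$. Gronwall's inequality then gives $\tilde s(k)=s^0(k)+o(\rho)$.

Let $h_i\in\R^{nm}$ have $h$ in block $i$ and zeros elsewhere. By Assumption \ref{a4}, $E[\xi\tilde\omega(k)]=(\rho_k^2/\rho)\Phi(\tau_k)$, where
$$\Phi=\frac{\bar a}{\kappa}\big(0,\ (\varphi'+\bar g_j\varphi)h_i,\ -\bar g_j\varphi\,\Pi h_i\big).$$
Thus $E[\xi s^0(k)]/\rho$ follows an Euler scheme and equals $\tilde\ell(\tau_k)+o(1)$, where
$$\tilde\ell'=\tilde F\tilde\ell+\Phi,\qquad\tilde\ell(0)=0 .$$
As $\varphi(0)=0$ and $\varphi'(0)=1$, we get $\tilde\ell_\mu(\tau)=(\bar a/\kappa)\tau h_i+O(\tau^2)$ for $\tau\to0$. Hence
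\begin{equation}\label{short}
\tilde\ell_y(\tau)=\frac{\bar a}{2\kappa}\tau^2\tilde Ph_i+O(\tau^3).
\end{equation}
The same holds for $\theta$, with a function $\ell$. In Case A we have $\He_1(\xi)=\xi$. The expansion in the lemma then holds with $v=\tilde\ell-\ell$, and $v\not\equiv0$ by \eqref{short}.

\emph{Step 2: Case B.} If $(\xi^\circ,Y^\circ)$ is Gaussian and $\xi^\circ$ is standard normal, then
\begin{equation}\label{wick}
E[\He_q(\xi^\circ)T(Y^\circ)]=q!\,T\big(E[\xi^\circ Y^\circ]\big).
\end{equation}
Indeed, $Y^\circ-\xi^\circ E[\xi^\circ Y^\circ]$ is independent of $\xi^\circ$, and $\He_q$ is orthogonal to polynomials of lower degree.

Given $\mathcal F_{k_b}$, the vector $(\xi,s^0(k)/\rho)$ is its conditional mean, which is $O(1)$, plus a sum of $O(1/\alpha)$ independent centered vectors of size $O(\sqrt\alpha)$. The law of this sum does not depend on $\mathcal F_{k_b}$, and its cumulants of order three or more are $O(\sqrt\alpha)$. By the moment-cumulant formula, $E\He_q(\xi)=o(1)$, and \eqref{wick} holds for this vector up to $o(1)$. Therefore
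\begin{equation}\label{forcing}
E[\He_q(\xi)T(\tilde Y(k))]=\rho^q\big(q!\,T(\tilde\ell_y(\tau_k))+o(1)\big).
\end{equation}

Now let $e=\tilde s-s$, which is $O(\rho^q)$ by Lemma \ref{stable}(ii). We have
$$
\begin{aligned}
&|\tilde G(\tilde Y)-G(Y)-G'(0)(\tilde Y-Y)-T(\tilde Y)|\\
&\qquad\le C|\tilde Y|^{q+1}+C(|Y|+|\tilde Y|)|e| .
\end{aligned}
$$
Subtracting the two recursions and using \eqref{burk} yields
$$e(k)=e(k_b)+\sum_{l<k}\alpha_l\big(Fe(l)-(T(\tilde Y(l)),0,0)\big)+o(\rho^q).$$
Multiply by $\He_q(\xi)/\rho^q$ and take expectations. The first term on the right contributes $o(1)$, since $\xi$ is independent of $e(k_b)$. By \eqref{forcing} and Gronwall's inequality, the expansion in the lemma holds with
$$v'=Fv-q!\,(T(\tilde\ell_y),0,0),\qquad v(0)=0 .$$
By \eqref{short} and $T_i(h)\ne0$, the forcing is nonzero for small $\tau>0$. So again $v\not\equiv0$.

\emph{Step 3: the response is visible in the prices.} In both cases $v(0)=0$ and
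$$v_\mu'=-v_y-\bar L(v_\mu+v_w),\qquad v_w'=\bar Lv_\mu .$$
If $v_\mu\equiv0$, then $v_w\equiv0$ and then $v_y\equiv0$, which contradicts $v\not\equiv0$.
\hfill$\blacksquare$

\subsection{The dichotomy}

\begin{thm}\label{main}
Suppose Assumptions \ref{a1}--\ref{a5} hold, and let $\theta,\tilde\theta$ be affine instances.

(i) If they agree to order $q-1$ and $\Gamma_q<\infty$, then $\PP_\theta\sim\PP_{\tilde\theta}$, with finite relative entropy in both directions.

(ii) If they do not agree to order $q$ and $\Gamma_q=\infty$, then $\PP_\theta\perp\PP_{\tilde\theta}$.
\end{thm}

{\bf Proof}: In (i) we must have $q\ge2$, and Lemma \ref{hidden} applies in both directions.

For (ii), lower $q$ to the first order of disagreement. The series still diverges, and by Lemma \ref{zero} we may assume $q\ge1$. For each agent $l$, fix $l'$ with $\bar a_{l'l}>0$. Let $\hat M(k)$ have the blocks $a_{l'l}(k)(\hat\lambda_{l'l}(k)-\lambda^*)/\bar a_{l'l}$. With $v$ from Lemma \ref{response}, define the statistics
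$$\psi=\frac1\rho\sum_{k\in I_b}\alpha_kv_\mu(\tau_k)^T\hat M(k),\qquad U_b=\He_q(\xi_\theta)\,\psi .$$
Let $\tilde\psi,\tilde U_b$ be the same functions of the other transcript.

\emph{Means.} By Lemma \ref{stable} and \eqref{burk}, $\psi=O(1)$ and
$$\tilde\psi-\psi=\frac1\rho\sum_{k\in I_b}\alpha_kv_\mu(\tau_k)^T(\tilde M(k)-M(k))+o(\rho^{q-1}),$$
which is $O(\rho^{q-1})$. Lemma \ref{probe} therefore gives
$$\tilde U_b-U_b=\He_q(\xi)(\tilde\psi-\psi)+o(\rho^{q-1}).$$
Write $\eta_b=\rho_{k_b}^{q-1}$ and $c_0=\int_0^1|v_\mu|^2>0$. By Lemma \ref{response},
\begin{equation}\label{gap}
E\tilde U_b-EU_b=\eta_b(c_0+o(1)).
\end{equation}

\emph{Covariances.} By \eqref{xi}, $U_b$ depends only on $M$, the graphs and the noises on $I_b$. Take $b>b'\ge b_0$ with $b_0$ large, and restart \eqref{compact} from zero at time $k_{b'+1}$. Computing $U_b$ from the restarted solution gives a variable $U_b'$ independent of $U_{b'}$. By Lemma \ref{stable}(iii), \eqref{R} and H\"older's inequality, $\|U_b-U_b'\|_2\le Ce^{-c(b-b')}$. Since $U_{b'}=O(1)$,
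$$|\mathrm{Cov}(U_b,U_{b'})|\le Ce^{-c|b-b'|}.$$
The same bound holds for $\tilde U$.

\emph{The test.} Let $A_N=\sum_{b=b_0}^N\eta_b^2$. Then $A_N\to\infty$, because $\Gamma_q=\sum_k\alpha_k\rho_k^{2q-2}=\infty$. The statistic $A_N^{-1}\sum_{b=b_0}^N\eta_bU_b$ has variance at most $C/A_N$ under each law. By \eqref{gap}, its two means differ by $c_0+o(1)$. By Chebyshev's inequality, comparing it with the midpoint of the means is a test whose two error probabilities tend to zero. Hence $\PP_\theta\perp\PP_{\tilde\theta}$.
\hfill$\blacksquare$

\begin{cor}\label{power}
Let $\alpha_k=a(k+1)^{-\gamma}$ and $\sigma_k=\sigma(k+1)^\beta$, with $a,\sigma>0$ and $0\le2\beta<\gamma<1$. For affine instances, $X(k)\to X^*$ a.s. Two transcript laws are equivalent if the instances agree to order
$$q^*=\Big\lfloor\frac{1-2\beta}{\gamma-2\beta}\Big\rfloor ,$$
and mutually singular otherwise.
\end{cor}

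{\bf Proof}: Since $\rho_k$ decays polynomially, Lemma \ref{stable}(i) gives $\sum_kE|s(k)|^p<\infty$ for large $p$. The series $\Gamma_q$ diverges exactly when $q(\gamma-2\beta)\le1-2\beta$.
\hfill$\blacksquare$

\begin{rem}
The order $q^*$ is at least one, is nondecreasing in $\beta$, and tends to infinity as $\beta\uparrow\gamma/2$. This does not contradict data processing, because the noise also enters the receivers. It moves their allocations by about $\rho_k$. A change in the $q$th derivative then produces a signal of size $\rho_k^q$ against noise of size $\sigma_k$, and for $q\ge2$ the signal grows faster in $\sigma_k$ than the noise does.
\end{rem}

\section{Capacity Constraints and Demand Response Management}

In the demand response model of \cite{ylh}, each aggregator has a polyhedron of capacity and ramping limits, the noise variance is constant, and the step-sizes are square-summable. We now treat this setting. The proof uses the fact that projected SA stays much closer to the active face than to the optimum (cf.\ \cite{davis}).

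\begin{thm}\label{poly}
Suppose Assumptions \ref{a1}--\ref{a5} hold, $\sigma_k$ is constant and $\sum_k\alpha_k^2<\infty$. If two instances have the same price $\lambda^*$, net trades $x_i^*-d_i$ and slopes $H_i$, then $\PP_\theta\sim\PP_{\tilde\theta}$. Otherwise $\PP_\theta\perp\PP_{\tilde\theta}$.
\end{thm}

{\bf Proof}: Let $\theta^a$ be the affine instance obtained from $\theta$ by replacing $\Omega_i$ with $x_i^*+V_i$ and $x_i(0)$ with $x_i^*$. It has the same price, trades and slopes. Since $\Gamma_1=\infty$ and $\Gamma_2<\infty$, by Theorem \ref{main} it suffices to prove $\PP_\theta\sim\PP_{\theta^a}$.

Feed the agents of $\theta$ and $\theta^a$ the same received values, generated by either instance. Mark the states of $\theta^a$ by a superscript $a$. By Lemma \ref{like}, we need $\sum_k\mathcal E(k)<\infty$ a.s.\ in both situations.

Split $y_i=x_i-x_i^*$ into $y_i^\parallel=P_iy_i$ and $y_i^\perp=y_i-y_i^\parallel$. The tangent cone of $\Omega_i$ at $x_i^*$ is $V_i\oplus K_i$, with a cone $K_i\subset V_i^\perp$, and $y_i^\perp\in K_i$. By Assumption \ref{a2},
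\begin{equation}\label{sharp}
y^T(\nabla f_i(x_i^*)-\lambda^*)\ge c|y|\quad\text{for }y\in K_i .
\end{equation}
Call step $k$ \emph{regular} if the projections on the sets $\Omega_i$ in \eqref{alg} coincide with those on $x_i^*+V_i\oplus K_i$. This holds whenever the projected points are near $x_i^*$. With $\Theta_i=\lambda_i-\nabla f_i(x_i)-\nu_i$, a regular step satisfies
\begin{equation}\label{split}
\begin{aligned}
y_i^\parallel(k+1)&=y_i^\parallel+\alpha_kP_i\Theta_i,\\
|y_i^\perp(k+1)|&\le|y_i^\perp+\alpha_k(I-P_i)\Theta_i| .
\end{aligned}
\end{equation}
Since $\alpha_k\nu(k)\to0$ a.s., all late steps are regular if $Y(k)\to0$ and $\Lambda(k)$ is bounded.

\emph{Step 1: $(x_i,\lambda_i)\to(x_i^*,\lambda^*)$ a.s.} Suppose first that $\theta^a$ generates the messages. Put $e=(y_i,\lambda_i-\lambda_i^a,z_i-z_i^a)$. The projection is nonexpansive and maps $x_i^*+\alpha_k(\lambda^*-\nabla f_i(x_i^*))$ to $x_i^*$. Use the second norm of Lemma \ref{contract}, with $P=I_m$ and $K=\bar g_iI_m$. Then Lemma \ref{moment} applies with forcing $(\mu_i^a,y_i^a,0)$ and noise $(-\nu_i,0,0)$. Hence $E|e(k)|^4+E|s^a(k)|^4\le C\alpha_k^2$, which is summable.

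Suppose next that $\theta$ generates the messages. Let $\mathcal V_k=|Y|^2+|M|^2+|Z-Z^*|^2$. As in \cite[Lemma 3.4]{ylh}, nonexpansiveness and expansion of the square give, by strong convexity,
$$E[\mathcal V_{k+1}|\mathcal F_k]\le(1+C\alpha_k^2)\mathcal V_k-2c_1\alpha_k|Y(k)|^2+C\alpha_k^2 .$$
By Lemma \ref{rs}, the states are bounded and $\sum_k\alpha_k|Y(k)|^2<\infty$ a.s. With a finite random constant $C'$, we have $|Y(k+1)-Y(k)|\le\alpha_k(C'+|\nu(k)|)$, and $\sum_k\alpha_k(|\nu(k)|-E|\nu(k)|)$ converges. So $Y$ is Lipschitz in the time $t_k$ up to a vanishing error, which forces $Y(k)\to0$. Thus all late steps are regular.

At regular steps, by \eqref{split}, $(Y^\parallel,M,W)$ obeys \eqref{compact} with an additional adapted forcing $r(k)$, where $|r(k)|\le C|Y(k)|$. By \eqref{onestep} with $p=2$ and Lemma \ref{rs}, the solution of this forced recursion started at any fixed time tends to zero a.s. Hence $M(k)\to0$.

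\emph{Step 2: $\sum_k|y_i^\perp(k)|^2<\infty$ a.s.} Fix a bounded neighborhood of $(x_i^*,\lambda^*)$ on which \eqref{sharp} persists with a smaller constant. Fix a large $k_0$. Let $\iota_k$ be the indicator that $(x_i,\lambda_i)$ is in this neighborhood at times $k_0,\dots,k$ and that steps $k_0,\dots,k-1$ are regular. Use \eqref{split} and
$$|y+u|^3\le|y|^3+3|y|\,y^Tu+C(|y||u|^2+|u|^3).$$
With Young's inequality, we obtain
$$E[\iota_{k+1}|y_i^\perp(k+1)|^3|\mathcal F_k]\le\iota_k\big(|y_i^\perp|^3-c\alpha_k|y_i^\perp|^2\big)+C\alpha_k^3 .$$
Divide by $\alpha_{k+1}$, and recall that $1/\alpha_{k+1}-1/\alpha_k\to0$ and that $\iota_ky_i^\perp$ is bounded. Lemma \ref{rs}, applied to $\iota_k|y_i^\perp(k)|^3/\alpha_k$, gives $\sum_k\iota_k|y_i^\perp(k)|^2<\infty$. By Step 1, almost surely $\iota_k\equiv1$ for some $k_0$.

\emph{Step 3.} The difference $(y_i^\parallel-y_i^a,\lambda_i-\lambda_i^a,z_i-z_i^a)$ obeys \eqref{shadow}, now with forcing terms in the first two lines. These terms are adapted once the whole sequence $\nu$ is added to $\mathcal F_0$, and $g_i(k)$ remains independent of the enlarged $\mathcal F_k$. At regular steps they are bounded by $C|y_i^\perp(k)|$, so they are square-summable by Step 2. The last part of Lemma \ref{moment} gives $\sum_k\mathcal E(k)<\infty$ a.s.
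\hfill$\blacksquare$

\begin{exa}
Take the three-period demand response problem of \cite{ylh}, with costs $x^TQ_ix+c_i^Tx$, standard Gaussian link noise and $\alpha_k=(k+1)^{-0.6}$. Let the gradient noise be additive and the optimum nondegenerate. Then $H_i=(2P_iQ_iP_i)^\dagger$. An aggregator with no active limit exposes its whole matrix $Q_i$. An aggregator at a vertex has $H_i=0$. Its cost may be replaced by any other admissible cost for which that vertex is a nondegenerate best response to $\lambda^*$, and the transcript law stays equivalent.
\end{exa}

\begin{exa}
Let $m=1$, $\Omega_i=\R$, $d_i=0$ and $f_i(x)=x^2/2$. Obtain $\tilde\theta$ by adding $(x-\sin x)/2$ to $f_1$. The instances have the same solution and agree to order $1$ but not $2$. Take $\alpha_k=(k+1)^{-0.6}$ and $\sigma_k=(k+1)^\beta$. By Corollary \ref{power}, the transcript laws are equivalent for $0\le\beta<0.1$ and singular for $0.1\le\beta<0.3$. The algorithm converges in both ranges, and the change of cost is detected without error only in the noisier one.
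\end{exa}

\section{Conclusions}

A single series was shown to decide which derivatives of the private demand functions the SA-based RA algorithm reveals. The condition $\sum_k\alpha_k=\infty$ exposes the slopes, and $\sum_k\alpha_k^2\sigma_k^2<\infty$ is exactly what protects everything beyond them. The results compare pairs of instances and do not assert a uniform pure differential privacy bound. Curved active constraints, state-dependent observation noise and the borderline step-size $a/k$ are not covered.

\section*{Appendix}

\begin{lem}[Robbins--Siegmund \cite{rs}]\label{rs}
Let $\mathcal V_k,a_k,b_k,b_k'$ be nonnegative and adapted, with
$$E[\mathcal V_{k+1}|\mathcal F_k]\le(1+a_k)\mathcal V_k-b_k+b_k' .$$
If $\sum_k(a_k+b_k')<\infty$ a.s., then $\mathcal V_k$ converges and $\sum_kb_k<\infty$ a.s.
\end{lem}

The next lemma is a standard SA estimate, proved here in the form we use.

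\begin{lem}\label{moment}
Let $|\cdot|_*$ come from an inner product. Let $e(k),r(k)$ be adapted, with
$$|e(k+1)|_*\le\big|e(k)+\alpha_k(\Delta(k)+r(k)+\omega(k))\big|_* .$$
Suppose $E[\omega(k)|\mathcal F_k]=0$, $|\Delta(k)|\le C|e(k)|$ and $\langle e(k),E[\Delta(k)|\mathcal F_k]\rangle_*\le-c|e(k)|^2$. Then, for even $p\ge2$ and large $k$,
\begin{equation}\label{onestep}
\begin{aligned}
&E[|e(k+1)|_*^p|\mathcal F_k]\le(1-c\alpha_k)|e(k)|_*^p\\
&\qquad+C\alpha_k\big(|r(k)|^p+\alpha_k^{p/2}E[|\omega(k)|^p|\mathcal F_k]\big).
\end{aligned}
\end{equation}
If $e(0)\in L^p$ and $\|r(k)\|_p+\sqrt{\alpha_k}\|\omega(k)\|_p\le C\rho_k^q$, then $\|e(k)\|_p\le C\rho_k^q$. If $\omega=0$ and $\sum_k|r(k)|^2<\infty$ a.s., then $\sum_k|e(k)|^2<\infty$ a.s.
\end{lem}

{\bf Proof}: Put $u=\alpha_k(\Delta+r+\omega)$ in
$$|e+u|_*^p\le|e|_*^p+p|e|_*^{p-2}\langle e,u\rangle_*+C(|e|^{p-2}|u|^2+|u|^p),$$
and take conditional expectations. For any $\eta>0$, Young's inequality bounds $|e|^{p-1}|r|+|e|^{p-2}|r|^2$ by $\eta|e|^p+C_\eta|r|^p$. It also bounds $\alpha_k|e|^{p-2}|\omega|^2$ by $\eta|e|^p+C_\eta\alpha_k^{p/2}|\omega|^p$. With $\eta$ small and $\alpha_k\to0$, this gives \eqref{onestep}.

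The second claim follows by induction, since $\rho_{k+1}^{pq}/\rho_k^{pq}=1+o(\alpha_k)$. For the third, take $p=2$ and divide by $\alpha_{k+1}$ to get
$$E\Big[\frac{|e(k+1)|_*^2}{\alpha_{k+1}}\Big|\mathcal F_k\Big]\le\frac{|e(k)|_*^2}{\alpha_k}-c|e(k)|^2+C|r(k)|^2 .$$
Then apply Lemma \ref{rs}.
\hfill$\blacksquare$

\end{document}
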